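# Testing and Confidence Intervals for the High Dimensional Proportional Hazards Model with Unbounded Hazard Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Ning and Liu proved that a decorrelated score for one coefficient of a sparse Cox model is asymptotically normal. Their assumptions keep the Euclidean norm $B$ of the coefficient vector bounded. We remove this restriction by adding the fitted risk score as a covariate in the decorrelation step. The resulting score, Wald and partial likelihood ratio statistics have their classical limits with no bound on the hazard ratios, the sample size $n$ being replaced by an effective sample size $\nu$. Our conditions are implied by those of Fang, Ning and Liu. For log-concave designs $\nu\asymp n^2/(n+B)$, so the theory reaches signals of nearly order $n^2$, and the intervals have length of order $n^{-1/2}$ when $B=O(n)$. Without censoring, the Wald test attains the local power envelope. For log-concave designs we also give a polynomial time procedure that needs no sparsity of the inverse information.

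## 1 Introduction

In the model of Cox (1972), a subject with covariates $X(t)\in\mathbb R^d$ has hazard $\lambda_0(t)\exp\{X(t)^\top\beta^*\}$. For fixed $d$, inference rests on the partial likelihood (Andersen and Gill, 1982). We study inference on one coordinate of $\beta^*$ when $d$ may exceed $n$ and $\beta^*$ has at most $s$ nonzero entries.

Fang, Ning and Liu (2014), abbreviated FNL, introduced a decorrelated score for this problem. Their main result, Theorem 4.4, gives its asymptotic normality when $s^3\log d=o(\sqrt n)$. It assumes bounded covariates, a bounded risk score $X^\top\beta^*$, a sparse decorrelation vector, and an information matrix $H^*$ with eigenvalues bounded away from zero. The journal version retains the bounded risk score. So do Kong et al. (2018), who allow $s\log d=o(\sqrt n)$ and misspecification, and Xia, Nan and Li (2023), who allow a dense inverse information when $d=o(\sqrt n)$. Yu, Bradic and Samworth (2021) treat unbounded follow-up, using bounds that depend exponentially on $\|\beta^*\|_1$. Fan et al. (2026) study cross-fitted scores under a nondegenerate information matrix.

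The eigenvalue condition alone excludes strong signals. If the covariates do not depend on time, then, as shown in Section 2.1,
$$\beta^{*\top}H^*\beta^*\le\pi^2/6. \tag{1.1}$$
Eigenvalues bounded away from zero therefore force $B=\|\beta^*\|_2=O(1)$. Even a model with a growing number of coefficients equal to one is excluded. We know of no theory of inference for the high dimensional Cox model in which $B$ may grow polynomially in $n$. This paper provides one.

1. Theorems 4.3–4.5 give the limits of three decorrelated statistics with no bound on the risk score. They need neither a positive probability of remaining at risk nor regular covariate paths. When the covariates and the decorrelated covariate are bounded, the scaling condition is $(s+\log^2n)\log d=o(\sqrt\nu)$. In the setting of FNL, $s\log d=o(\sqrt n)$ suffices.
2. For Gaussian designs with a sparse precision row, the theorems hold whenever $s\log^4(nd)=o(n/\sqrt{n+B})$. The intervals have length of order $n^{-1/2}+\sqrt B/n$. This rate cannot be improved even with uncensored data.
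3. For log-concave designs, Theorem 5.5 removes the sparsity of the decorrelation vector at the cost of logarithmic factors.

The proofs rest on two observations. First, the subjects with a non-negligible chance of failing next have risk scores within $O(\log n)$ of one another, however large $\beta^*$ is. The risk score thus behaves like one more nearly bounded covariate. This extends the curvature comparisons of Bach (2010) and Huang et al. (2013) to perturbations along $\beta^*$. Kuchelmeister and van de Geer (2023) likewise separate direction from norm in logistic regression. Second, each subject fails at most once, which limits its total influence on the Hessian. This gives concentration of the Hessian even when the risk set averages do not converge.

Section 2 describes the model and the initial estimator. Section 3 defines the tests, and Section 4 gives their limits. Section 5 treats log-concave designs, and Section 6 discusses limitations. The proofs are in the appendices.

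## 2 Background

All quantities may depend on $n$, except the positive constants $c,C$, whose values may change. We assume $d\ge2$ and $s\ge1$. The coordinate vectors are $e_j$, and $a^{\otimes2}=aa^\top$. The vector $a_T$ keeps the entries of $a$ in $T$, and $a^{[s]}$ keeps its $s$ entries of largest modulus; the other entries are set to zero. We write $\|\cdot\|_{L_q}$ for the moment norm, with $q=4\log n$. The standard normal distribution function and quantiles are $\Phi$ and $z_\eta$.

### 2.1 Cox's Proportional Hazards Model

We observe $n$ independent and identically distributed subjects on $[0,\tau]$, where $\tau\le\infty$. Subject $i$ has predictable covariates $X_i(t)$, a predictable at-risk indicator $Y_i(t)$, and a counting process $N_i$ with at most one jump. The intensity of $N_i$ is $\omega_i(t)\lambda_0(t)$, where
$$\omega_i(t)=Y_i(t)\exp\{X_i(t)^\top\beta^*\}.$$
Put $\Lambda_0(t)=\int_0^t\lambda_0$ and $S=\operatorname{supp}(\beta^*)$.

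Let $t_k$ be the $k$th failure time, $J_k$ the subject who fails then, and $X_{ki}=X_i(t_k)$. Let $p_{ki}(\beta)$ be the probabilities proportional to $Y_i(t_k)e^{X_{ki}^\top\beta}$, and put $p_{ki}=p_{ki}(\beta^*)$. Terms with $k$ beyond the last failure are zero. If $\mathcal G_k$ is the history strictly before $t_k$, including $t_k$ itself, then
$$\mathbb P(J_k=i\mid\mathcal G_k)=p_{ki} \tag{2.1}$$
(Brémaud, 1981, Chapter II). The negative log partial likelihood $\ell(\beta)=-\sum_k\log p_{kJ_k}(\beta)$ has derivatives
$$\nabla\ell(\beta)=\sum_{k,j}p_{kj}(\beta)(X_{kj}-X_{kJ_k}),\qquad \nabla^2\ell(\beta)=\frac12\sum_{k,i,j}p_{ki}(\beta)p_{kj}(\beta)(X_{ki}-X_{kj})^{\otimes2}. \tag{2.2}$$
Define
$$\Gamma(\beta)=\sum_k\sum_{i\ne j}p_{ki}(\beta)p_{kj}(\beta),\qquad \nu=\mathbb E\,\Gamma(\beta^*),\qquad \mathcal L=\ell/\nu,\qquad H=\mathbb E\nabla^2\mathcal L(\beta^*). \tag{2.3}$$
The *effective sample size* $\nu\le n$ counts failures, discounting those whose identity was nearly certain in advance. Write $\|a\|_H^2=a^\top Ha$.

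FNL use instead the matrix $H^*=\mathbb E\int\{X_1(t)-e(t)\}^{\otimes2}dN_1(t)$, where $e(t)=\mathbb E[\omega_1X_1]/\mathbb E\omega_1$. The quantity $\beta^{*\top}H^*\beta^*$ is the minimum of $\mathbb E\int\{X_1^\top\beta^*-f(t)\}^2dN_1(t)$ over functions $f$. For time-independent covariates, $e^{X_1^\top\beta^*}\Lambda_0(t)$ at an observed failure equals an underlying standard exponential variable $E$. The choice $f=\mathbb E\log E-\log\Lambda_0$ gives (1.1), since $\operatorname{Var}(\log E)=\pi^2/6$.

### 2.2 Penalized Estimation

Let $\operatorname{osc}(a)$ be the maximum of $|a^\top(X_{ki}-X_{kj})|$ over all $k$ and all $i,j$ at risk at $t_k$.

**Assumption 2.1.** We have $\|\beta^*\|_0\le s$ and $\|\max_j\operatorname{osc}(e_j)\|_{L_q}\le K$, where $K\ge1$ may grow with $n$.

**Assumption 2.2.** We have $H\succeq c\,(I+\beta^*\beta^{*\top})^{-1}$.

Assumption 2.2 permits an eigenvalue of order $B^{-2}$, in line with (1.1). Since
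$$a^\top(I+\beta^*\beta^{*\top})^{-1}a=\min\{\|u\|_2^2+\rho^2:\ a=u+\rho\beta^*\},$$
it says that every $a$ can be written as
$$a=u+\rho\beta^*,\qquad \|u\|_2+|\rho|\le C\|a\|_H. \tag{2.4}$$

Fix $L\ge2$ such that either $L\ge\log n$ or $\operatorname{osc}(\beta^*)\le L$ almost surely. The choice $L=\log n$ is always available for large $n$. Define
$$\|a\|_{[b]}=\min_\rho\{K\|a-\rho b\|_1+L|\rho|\},\qquad \langle a\rangle=\min_\rho\{\operatorname{osc}(a-\rho\beta^*)+L|\rho|\},$$
and put $\|a\|_*=\|a\|_{[\beta^*]}$ and $\bar s=K^2s+L^2$.

The loss has little curvature along $\beta^*$, so we avoid shrinking in that direction. We use the trimmed Lasso criterion (Bertsimas, Copenhaver and Mazumder, 2017)
$$\Psi(\beta)=\mathcal L(\beta)+K\lambda\|\beta-\beta^{[s]}\|_1,$$
with a tuning parameter satisfying
$$\lambda^2\nu/\log d\to\infty,\qquad \bar s\lambda\to0. \tag{2.5}$$

**Proposition 2.3.** Suppose Assumptions 2.1 and 2.2 and (2.5) hold. Let $\hat\beta$ minimize $\Psi$ to within $\lambda^2$. Then, with probability tending to one,
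$$\|\hat\beta-\beta^*\|_H\le C\sqrt{\bar s}\,\lambda,\qquad \|\hat\beta-\beta^*\|_*\le C\bar s\lambda. \tag{2.6}$$
If $B=O(1)$, the same holds for the Lasso with penalty $K\lambda\|\beta\|_1$.

Below, $\hat\beta$ may be any estimator satisfying (2.6). These bounds do not require $\|\hat\beta-\beta^*\|_2$ to be small.

## 3 Testing Hypotheses and Constructing Confidence Intervals

Write $\beta=(\alpha,\theta^\top)^\top$, with $\alpha$ the scalar of interest. The null hypothesis is $\alpha^*=0$. The three statistics have the form proposed by FNL, with different nuisance estimators.

### 3.1 Decorrelated Score Test

Let $b=\hat\beta^{[s]}$. We estimate $H^{-1}e_1$ by the convex program
$$\hat v\in\operatorname*{argmin}_v\Big\{\tfrac12v^\top\nabla^2\mathcal L(\hat\beta)v-v_1+K\lambda\|v\|_{[b]}\Big\}. \tag{3.1}$$
This is a Lasso with the fitted risk score $X^\top b$ as an additional covariate. Define $\hat w$ by $\hat v=\hat v_1(1,-\hat w^\top)^\top$, and let $\hat H_{\alpha|\theta}=1/\hat v_1$. The score and its test statistic are
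$$\hat U(\alpha,\hat\theta)=\nabla_\alpha\mathcal L(\alpha,\hat\theta)-\hat w^\top\nabla_\theta\mathcal L(\alpha,\hat\theta),\qquad \hat S_n=\nu\,\hat U(0,\hat\theta)^2/\hat H_{\alpha|\theta}.$$

### 3.2 Confidence Intervals and Decorrelated Wald Test

The one-step estimator and the Wald statistic are
$$\tilde\alpha=\hat\alpha-\hat v^\top\nabla\mathcal L(\hat\beta),\qquad \hat W_n=\nu\hat H_{\alpha|\theta}\tilde\alpha^2.$$
The interval of nominal level $1-\eta$ is
$$\tilde\alpha\pm z_{1-\eta/2}\,(\nu\hat H_{\alpha|\theta})^{-1/2}. \tag{3.2}$$

### 3.3 Decorrelated Partial Likelihood Ratio Test

The third statistic is
$$\hat L_n=2\{\ell(0,\hat\theta)-\ell(\tilde\alpha,\hat\theta-\tilde\alpha\hat w)\}.$$
Each test rejects when its statistic exceeds the $1-\eta$ quantile of $\chi_1^2$. The normalization $\nu$ cancels from all three statistics and from (3.2), so it enters only through the tuning.

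## 4 Asymptotic Properties

Put $\sigma^2=(H^{-1})_{11}$ and $H_{\alpha|\theta}=\sigma^{-2}$. Two further assumptions concern the coordinate of interest.

**Assumption 4.1.** We have $\alpha^*=O(1)$ and $H_{11}=O(1)$.

**Assumption 4.2.** There is a deterministic $v^*$ with $\|v^*\|_0\le s$, $\|\langle v^*\rangle\|_{L_q}\le K$ and $\|v^*-H^{-1}e_1\|_H=O(\nu^{-1/2})$.

Assumptions 2.2 and 4.1 give $1/H_{11}\le\sigma^2\le C(1+\alpha^{*2})$, so $\sigma\asymp1$. Assumption 4.2 corresponds to FNL's assumption that the decorrelation vector is sparse and has a bounded inner product with the covariates. Our scaling condition is
$$K(K^2s+L^2)\log d=o(\sqrt\nu). \tag{4.1}$$
It allows a choice of $\lambda$ with
$$\lambda^2\nu/\log d\to\infty,\qquad K\bar s\lambda^2\sqrt\nu\to0. \tag{4.2}$$

**Theorem 4.3.** Suppose Assumptions 2.1, 2.2, 4.1 and 4.2 hold, together with (4.1) and (4.2). Then $\hat H_{\alpha|\theta}/H_{\alpha|\theta}\to1$ in probability. If $\alpha^*=0$, then
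$$\sqrt{\nu/H_{\alpha|\theta}}\ \hat U(0,\hat\theta)\xrightarrow{d}N(0,1).$$

The next two theorems treat the other statistics.

**Theorem 4.4.** Under the conditions of Theorem 4.3, whether or not $\alpha^*=0$,
$$\tilde\alpha-\alpha^*=-v^{*\top}\nabla\mathcal L(\beta^*)+o_{\mathbb P}(\nu^{-1/2}),\qquad (\nu\hat H_{\alpha|\theta})^{1/2}(\tilde\alpha-\alpha^*)\xrightarrow{d}N(0,1).$$
In particular, the coverage of (3.2) tends to $1-\eta$.

**Theorem 4.5.** Under the conditions of Theorem 4.3 with $\alpha^*=0$, the statistics $\hat S_n,\hat W_n,\hat L_n$ differ by $o_{\mathbb P}(1)$ and converge in distribution to $\chi_1^2$.

These results include the setting of FNL. Let $w^*=H_{\theta\theta}^{*-1}H^*_{\theta\alpha}$ and $H^*_{\alpha|\theta}=1/(H^{*-1})_{11}$.

**Corollary 4.6.** Suppose, as in FNL, that:

- the covariate differences, $X(t)^\top\beta^*$ and $X_{2:d}(t)^\top w^*$ are uniformly bounded;
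- $\mathbb P(Y(t)=1\text{ for all }t\le\tau)\ge c$ and $H^*\succeq cI$;
- $\beta^*$ and $(1,-w^{*\top})^\top$ have at most $s$ nonzero entries.

Then our four assumptions hold with constant $K$ and $L$. Moreover $B=O(1)$, $\nu\asymp n$ and $\nu H_{\alpha|\theta}/(nH^*_{\alpha|\theta})\to1$. Thus Theorems 4.3–4.5 apply when $s\log d=o(\sqrt n)$, and $\hat\beta$ may be the Lasso.

For strong signals, the classical efficiency theory no longer applies. The next result shows that, without censoring, the rate and variance above remain optimal.

**Proposition 4.7.** Suppose the covariates are time-independent and all failure times are observed. Let $\lambda_0$ range over all baseline hazards with $\Lambda_0(\infty)=\infty$. Let $a$ be deterministic, with $\|\langle a\rangle\|_{L_q}\le K$ and $\|a\|_H\ge c$, and suppose $K^2=o(\sqrt\nu)$. For $h_n\to h\ge0$, put
$$\beta'=\beta^*+\frac{h_n\,a}{\sqrt\nu\,\|a\|_H}.$$
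If tests $\psi_n$ based on the full data satisfy $\limsup_n\sup_{\lambda_0}\mathbb E_{\beta^*,\lambda_0}\psi_n\le\eta$, then
$$\limsup_n\ \inf_{\lambda_0}\ \mathbb E_{\beta',\lambda_0}\psi_n\le\Phi(h-z_{1-\eta}).$$
Under the conditions of Theorem 4.3, with $\alpha^*=0$, $a=v^*$ and $\hat\beta$ from Proposition 2.3, the one-sided Wald test attains this bound.

Taking $a=e_1$ shows that no test detects $\alpha=o(\nu^{-1/2})$ uniformly over baseline hazards, even if $\theta^*$ is known.

**Remark 4.8.** Tuning does not require knowledge of $B$ or $\nu$. Let $\check\beta$ minimize $\ell$ over $s$-sparse vectors to within one. Under the conditions of Theorem 4.3, $\Gamma(\check\beta)/\nu\to1$ in probability, and $\Gamma(\check\beta)$ may replace $\nu$ in the tuning.

## 5 Inference under Log-Concave Designs

We now verify the assumptions for a concrete class of designs. We then remove the nonconvex initial step and the sparsity of $v^*$.

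**Assumption 5.1.** The covariate vector $X$ is time-independent, centered and log-concave, with covariance $cI\preceq\Sigma\preceq CI$. The censoring time $R$ is independent of the failure time given $X$. For some $t_0\le\tau$, we have $\Lambda_0(t_0)\asymp1$ and $\mathbb P(R\ge t_0\mid X)\ge c$. Also $\|\beta^*\|_0\le s$ and $\alpha^*=O(1)$.

In this section $L=\log n$, and $K$ is a sufficiently large constant multiple of $\log(nd)$.

**Lemma 5.2.** Under Assumption 5.1, for every value of $B$,
$$\nu\asymp\frac{n^2}{n+B},\qquad c(I+\beta^*\beta^{*\top})^{-1}\preceq H\preceq C(I+\beta^*\beta^{*\top})^{-1}.$$
Assumptions 2.1, 2.2 and 4.1 hold. Assumption 4.2 holds if $\|H^{-1}e_1\|_0\le s$.

**Corollary 5.3.** Suppose also that $X$ is Gaussian, $R$ is independent of $X$, and $\|\beta^*\|_0+\|\Sigma^{-1}e_1\|_0\le s$. Then Theorems 4.3–4.5 apply whenever
$$s\log^4(nd)=o\big(n/\sqrt{n+B}\big),$$
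and the interval (3.2) has length of order $n^{-1/2}+\sqrt B/n$.

To obtain a convex initial step, split the subjects into $\lfloor n/2\rfloor$ disjoint pairs $(i,j)$. Let $\epsilon_{ij}=1$ if $i$ fails while $j$ is at risk, $\epsilon_{ij}=-1$ in the reverse case, and $\epsilon_{ij}=0$ otherwise. Let $g$ be the average of $\epsilon_{ij}(X_i-X_j)$ over the pairs. For $\gamma\in\{-\infty\}\cup\{j/n:0\le j\le n^4\}$, solve
$$\hat\beta_\gamma\in\operatorname*{argmin}\{\mathcal L(\beta)+K\lambda\|\beta\|_1:\ g^\top\beta\ge\gamma\}. \tag{5.1}$$
The constraint stops the penalty from shrinking the estimate along $\beta^*$.

**Proposition 5.4.** Under Assumption 5.1 and (2.5), the solution $\hat\beta_\gamma$ with the smallest value of $\Psi$ satisfies (2.6) with probability tending to one.

For a dense $H^{-1}e_1$, split the sample into $G=\lceil\log^2n\rceil$ strata of size $m=\lfloor n/G\rfloor$, numbered from zero. Let $\nu_m$ and $H_m$ be the quantities in (2.3) for one stratum, and let $\mathcal L_l$ be the normalized loss of stratum $l$. Take $\lambda=K^3/\sqrt{\nu_m}$.

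Compute $\hat\beta$ on stratum $0$ by Proposition 5.4. Put $b=\hat\beta^{[s]}$, $P=(I+bb^\top)^{1/2}$ and $r_0=Pe_1$. For $l=1,\dots,M$, where $M=\lceil\log^{3/2}n\rceil$, set
$$r_l=\operatorname{soft}\big(r_{l-1}-\kappa P\nabla^2\mathcal L_l(b)Pr_{l-1};\ C_0K^2\lambda\|r_{l-1}\|_2\big). \tag{5.2}$$
Here $\operatorname{soft}(\cdot\,;t)$ is coordinatewise soft thresholding at level $t$, $\kappa$ is a small constant, and $C_0$ is a large constant. This is a thresholded Neumann series, similar in spirit to the repeated truncation of Lyubarskii and Vershynin (2010).

Let $\bar{\mathcal L}$ be the average loss of the remaining $G'=G-M-1$ strata, and define
$$\bar v=\kappa P\sum_{l<M}r_l,\qquad \bar\alpha=b_1-\bar v^\top\nabla\bar{\mathcal L}(b),\qquad \bar\sigma^2=\bar v^\top\nabla^2\bar{\mathcal L}(b)\bar v.$$

**Theorem 5.5.** Suppose Assumption 5.1 holds and $s\log^{12}(nd)=o(n/\sqrt{n+B})$. Then
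$$\sqrt{G'\nu_m}\,(\bar\alpha-\alpha^*)/\bar\sigma\xrightarrow{d}N(0,1).$$
With probability tending to one, the standard error $\bar\sigma/\sqrt{G'\nu_m}$ is of order $n^{-1/2}+\sqrt B\,\log n/n$.

Javanmard and Montanari (2014) removed the sparsity of the precision matrix in the linear model. Theorem 5.5 does so for the Cox model with strong signals. It keeps the root-$n$ rate for $B=O(n/\log^2n)$.

## 6 Discussion

Decorrelated inference in the Cox model does not require bounded hazard ratios. For log-concave designs, the order of the information about one bounded coefficient is unchanged until $B$ reaches order $n$.

Several limitations remain. Our convex initial estimators cover bounded signals and log-concave designs; in other cases we use a nonconvex criterion with a known upper bound on $s$. The power envelope is proved only for uncensored data. Theorem 5.5 makes no claim about the efficient constant, and its logarithmic factors are not optimized. We have not shown that the sparsity condition is necessary for large $B$, and we have not studied finite sample performance.

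## A Proofs in Section 4

We use the lemmas and notation of Appendix C, which does not depend on the other appendices. Condition (4.2) implies (2.5), $K\bar s\lambda\to0$ and $K^2=o(\sqrt\nu)$.

**Lemma A.1.** Let $a$ be deterministic, with $\|\langle a\rangle\|_{L_q}\le K$ and $\|a\|_H\ge c$. If $K^2=o(\sqrt\nu)$, then
$$\frac{a^\top\nabla^2\mathcal L(\beta^*)a}{\|a\|_H^2}\xrightarrow{\mathbb P}1,\qquad \frac{\sqrt\nu\,a^\top\nabla\mathcal L(\beta^*)}{\|a\|_H}\xrightarrow{d}N(0,1).$$

*Proof.* The first limit follows from Lemma C.3 applied to $\{a/K\}$. By (2.1), $a^\top\nabla\ell(\beta^*)$ is a sum of martingale differences in $k$, with predictable variation $a^\top\nabla^2\ell(\beta^*)a$. By Jensen's inequality, (C.1) and (C.2), the fourth moments of the differences sum to at most
$$C\,\mathbb E[\langle a\rangle^4\{\Gamma(\beta^*)+1\}]\le CK^4\nu=o(\nu^2).$$
A martingale array whose predictable variation tends to one, and whose fourth moments have sum tending to zero, is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). ∎

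Assumption 4.2 and $\|a\|_H\le C\|a\|_*$ give $|a^\top(Hv^*-e_1)|\le C\nu^{-1/2}\|a\|_*$. Add $v^*/K$ to the finite set used to obtain (C.3). Then, with probability tending to one,
$$\langle v^*\rangle\le6K,\qquad |a^\top\{\nabla^2\mathcal L(\beta^*)v^*-e_1\}|\le\tfrac18K\lambda\|a\|_*\quad\text{for all }a. \tag{A.1}$$
We work on the event where (2.6), (C.3) and (A.1) hold. On it, $\|\hat\beta-\beta^*\|_n\le C\sqrt{\bar s}\lambda$.

**Lemma A.2.** For large $n$, the minimizer $\hat v$ exists, and $\delta=\hat v-v^*$ satisfies
$$\|\delta\|_n+\|\delta\|_H\le CK\sqrt{\bar s}\,\lambda,\qquad \|\delta\|_*\le CK\bar s\lambda.$$

*Proof.* Write $\hat\beta=(1+\rho)\beta^*+u$ with $K\|u\|_1+L|\rho|\le C\bar s\lambda$. Since $b$ is a best $s$-sparse approximation of $\hat\beta$, we have $b=(1+\rho)\beta^*+u'$ with $\|u'\|_1\le2\|u\|_1$. Hence $\|b\|_*\le2L$ and $\|\beta^*\|_{[b]}\le2L$. The norms $\|\cdot\|_*$ and $\|\cdot\|_{[b]}$ therefore agree within a factor of two.

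Let $v^*+\delta$ be any point at which the objective in (3.1) is no larger than at $v^*$. Assume first that $\|\delta\|_*\le1$. Let $T$ be the union of the supports of $\beta^*$, $b$ and $v^*$. Both norms decompose over $T$ and $T^c$ as in (C.4), so
$$\|v^*\|_{[b]}-\|v^*+\delta\|_{[b]}\le\|\delta_T\|_{[b]}-K\|\delta_{T^c}\|_1\le C\sqrt{\bar s}\|\delta\|_H-\|\delta\|_*.$$
By (A.1) and Lemma C.2,
$$|\delta^\top\{\nabla^2\mathcal L(\hat\beta)v^*-e_1\}|\le\tfrac18K\lambda\|\delta\|_*+CK\sqrt{\bar s}\lambda\|\delta\|_n.$$
Lemma C.2 also gives $\delta^\top\nabla^2\mathcal L(\hat\beta)\delta\ge c\|\delta\|_n^2-36n^{-10}\|\delta\|_*$. Comparing the two objective values and using Young's inequality, we obtain
$$\|\delta\|_n^2+K\lambda\|\delta\|_*\le C\big(K\lambda\sqrt{\bar s}\|\delta\|_H+\bar sK^2\lambda^2\big).$$
Lemma C.4 with $\mu=K\lambda$ gives the stated bounds. In particular $\|\delta\|_*=o(1)$.

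The sublevel set is convex and contains $v^*$, so it has no point with $\|\delta\|_*\ge1$. It is therefore compact, and the bounds hold throughout it. ∎

**Lemma A.3.** If $\beta=\beta^*+\Delta$ satisfies the bounds in (2.6), then
$$\hat v^\top\nabla\mathcal L(\beta)=v^{*\top}\nabla\mathcal L(\beta^*)+\Delta_1+O(K\bar s\lambda^2).$$

*Proof.* By (C.3) and Lemma C.2,
$$|\delta^\top\nabla\mathcal L(\beta)|\le\lambda\|\delta\|_*+C\|\delta\|_n\|\Delta\|_n.$$
Taylor's formula, (A.1) and Lemma C.2 give
$$|v^{*\top}\{\nabla\mathcal L(\beta)-\nabla\mathcal L(\beta^*)\}-\Delta_1|\le K\lambda\|\Delta\|_*+CK\|\Delta\|_n^2.$$
Each term on the right is $O(K\bar s\lambda^2)$. ∎

*Proof of Theorem 4.3.* Every $a$ satisfies $|a_1|\le\sigma\|a\|_H$. Lemma A.2 and Assumption 4.2 thus give $\hat v_1=\sigma^2+o_{\mathbb P}(1)$, which is the first claim. Also $\|v^*\|_H=\sigma+o(1)$.

Under the null, $|\hat\alpha|\le C\sqrt{\bar s}\lambda$. Since $\|e_1\|_H\le C$ and $\|e_1\|_*\le K\le\sqrt{\bar s}$, the vector $(0,\hat\theta)$ satisfies (2.6). Lemma A.3 gives
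$$\hat v_1\hat U(0,\hat\theta)=v^{*\top}\nabla\mathcal L(\beta^*)+o_{\mathbb P}(\nu^{-1/2}). \tag{A.2}$$
Now apply Lemma A.1 with $a=v^*$. ∎

*Proof of Theorem 4.4.* Lemma A.3 with $\beta=\hat\beta$ gives the expansion. The limit follows from Lemma A.1 and $\hat v_1=\sigma^2+o_{\mathbb P}(1)$. ∎

*Proof of Theorem 4.5.* By (A.2) and Theorem 4.4, $\hat v^\top\nabla\mathcal L(0,\hat\theta)=-\tilde\alpha+o_{\mathbb P}(\nu^{-1/2})$. Hence $\hat S_n-\hat W_n=o_{\mathbb P}(1)$.

The two points compared in $\hat L_n$ differ by $t\hat v$, where $t=\tilde\alpha/\hat v_1=O_{\mathbb P}(\nu^{-1/2})$ and $\langle\hat v\rangle\le CK$. Thus $\langle\beta-\beta^*\rangle=o_{\mathbb P}(1)$ uniformly on the segment joining them. By Lemmas A.1, A.2 and C.2, $\hat v^\top\nabla^2\mathcal L(\beta)\hat v=\sigma^2+o_{\mathbb P}(1)$ uniformly there. Taylor's formula gives
$$\hat L_n=2\nu t\tilde\alpha-\nu t^2\sigma^2+o_{\mathbb P}(1)=\hat W_n+o_{\mathbb P}(1).$$
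The $\chi_1^2$ limit follows from Theorem 4.4. ∎

*Proof of Corollary 4.6.* Compensating the sums in (2.2) and (2.3) gives the general identities
$$\nu H=\binom n2\mathbb E\int\frac{\omega_1\omega_2}{\sum_l\omega_l}(X_1-X_2)^{\otimes2}d\Lambda_0,\qquad \nu=2\binom n2\mathbb E\int\frac{\omega_1\omega_2}{\sum_l\omega_l}d\Lambda_0. \tag{A.3}$$
Similarly,
$$H^*=\frac12\mathbb E\int\frac{\omega_1\omega_2}{\mathbb E\omega_1}(X_1-X_2)^{\otimes2}d\Lambda_0.$$
Here $\omega_i\in\{0\}\cup[c,C]$ and $\mathbb E\omega_i\ge c$. The sum $\sum_{l\ge3}\omega_l$ has variance $O(n)$, and it falls below half its mean with exponentially small probability. Hence, uniformly in $t$ and in $x\in[2c,2C]$,
$$\mathbb E\frac{(n-1)\mathbb E\omega_1}{x+\sum_{l\ge3}\omega_l}=1+O(n^{-1/2}).$$
Conditioning on subjects 1 and 2 gives
$$(1-Cn^{-1/2})\,nH^*\preceq\nu H\preceq(1+Cn^{-1/2})\,nH^*. \tag{A.4}$$

Bounded covariate differences give $H_{11}\le C$, so $cn\le\nu\le n$ and $H\succeq cI$. The bounded risk score gives $cB^2\le\beta^{*\top}H^*\beta^*\le C$. Take $v^*=(\nu/n)H^{*-1}e_1$. This is a bounded multiple of $(1,-w^{*\top})^\top$, so $\operatorname{osc}(v^*)\le C$. Finally, (A.4) gives $\|v^*-H^{-1}e_1\|_H=O(n^{-1/2})$ and the limit of the information ratio. ∎

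*Proof of Proposition 4.7.* Call a function of the covariates and the order of failures a *rank test*. Given the covariates, the observed order has probability $e^{-\ell(\beta)}$, whatever $\lambda_0$ is. Lemmas A.1 and C.2 give, under $\beta^*$,
$$\ell(\beta^*)-\ell(\beta')=hZ_n-h^2/2+o_{\mathbb P}(1),\qquad Z_n=-\frac{\sqrt\nu\,a^\top\nabla\mathcal L(\beta^*)}{\|a\|_H}\xrightarrow{d}N(0,1).$$
The Neyman–Pearson lemma and Le Cam's third lemma give the bound for rank tests. They also give attainment, because for $a=v^*$ the signed Wald statistic is $Z_n+o_{\mathbb P}(1)$.

We reduce a general test $\psi$ to a rank test by a Ramsey argument of the kind used by Moran, Snir and Manber (1985). Fix $n$ and $\varepsilon>0$. For the failure times $Q_i$ and an integer $D$, write $D\Lambda_0(Q_i)=c_i+U_i$, with $c_i$ an integer and $U_i\in[0,1)$. The law of $(X,c,U)$ does not depend on $\lambda_0$.

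Given $X_i$, the variable $\Lambda_0(Q_i)$ is exponential. Hence $U_i$ is conditionally independent of $c_i$, with density proportional to $\exp(-ue^{X_i^\top\beta}/D)$. Choose $D$ so large that, under both $\beta^*$ and $\beta'$:

- replacing the $U_i$ by independent uniform variables changes the joint law by at most $\varepsilon$ in total variation;
- with probability at least $1-\varepsilon$, the $c_i$ are distinct and less than $D^2$.

Let $\pi_i$ be the rank of $Q_i$. For a set $A=\{A_1<\dots<A_n\}$ of nonnegative integers, define a rank test $\psi_A$ by evaluating $\psi$ at the times $A_{\pi_i}+u_i$ and averaging over $u\in[0,1]^n$. Color $A$ by the list of numbers
$$\mathbb E_\beta\big[\psi_A\mathbf 1\{\{c_1,\dots,c_n\}=F\}\big],\qquad \beta\in\{\beta^*,\beta'\},\quad F\subset\{0,\dots,D^2-1\},\quad |F|=n,$$
each rounded down to a multiple of $\varepsilon/\binom{D^2}{n}$. There are finitely many colors. By Ramsey's theorem, there is an infinite set $\{a_0<a_1<\cdots\}$ whose $n$-subsets all have the same color.

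Take $\lambda_0=1/D$ on $\bigcup_j[a_j,a_j+1)$ and zero elsewhere. Then $Q_i=a_{c_i}+U_i$. Fix one $n$-subset $A$ of $\{a_j\}$. Summing over $F$ gives $|\mathbb E_{\beta,\lambda_0}\psi-\mathbb E_\beta\psi_A|\le4\varepsilon$ for both values of $\beta$. Taking $\varepsilon=1/n$ completes the proof. ∎

*Proof of Remark 4.8.* We use the notation of the proof of Lemma C.3. If $J_k\ne i$, deleting subject $i$ changes the $k$th term of $\Gamma(\beta^*)$ by at most $2p_{ki}$. If $J_k=i$, the deleted term is at most $2(1-p_{ki})$. The Efron–Stein inequality therefore gives $\operatorname{Var}\Gamma(\beta^*)\le4\sum_i\mathbb ED_i^2\le40\nu$.

Differentiating as in Lemma C.2 gives $|a^\top\nabla\Gamma(\beta)|\le C\langle a\rangle\{\Gamma(\beta)+1\}$ when $\langle\beta-\beta^*\rangle\le1$. Lemma C.5 applies to $\check\beta$, so $\langle\check\beta-\beta^*\rangle=o_{\mathbb P}(1)$. Hence $\Gamma(\check\beta)/\nu\to1$ in probability. The proofs of Proposition 2.3 and Lemma A.2 are deterministic on the stated events, and they remain valid when the penalties are multiplied by factors in $[1/2,2]$. ∎

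## B Proofs in Section 5

Log-concavity is preserved by linear maps and independent sums. An isotropic log-concave density in one or two dimensions is at least $c$ on $\{\|x\|_\infty\le c_1\}$ and at most $Ce^{-c\|x\|_2}$ everywhere, with universal constants (Lovász and Vempala, 2007; Klivans, Long and Tang, 2009).

In particular, $\|u^\top X\|_{L_p}\le Cp\|u\|_2$ for $p\ge1$. Taking $p\asymp\log(nd)$ shows that any $d+2$ deterministic vectors $u$ of bounded Euclidean norm satisfy
$$\|\max_u\operatorname{osc}(u)\|_{L_q}\le C\log(nd). \tag{B.1}$$
Write $\xi_i=X_i^\top\beta^*$.

*Proof of Lemma 5.2.* For the two displayed claims we may take $\Sigma=I$, since whitening changes them only by constants. Let $\bar B=1+B$. Write $\beta^*=Be$ and $a=a_\parallel e+a_\perp e'$, with $e,e'$ orthonormal. Then
$$\mathcal N(a):=a_\parallel^2/\bar B^2+a_\perp^2\asymp a^\top(I+\beta^*\beta^{*\top})^{-1}a.$$
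The vector $(U_i,U_i')=(e^\top X_i,e'^\top X_i)$ is isotropic and log-concave.

*Lower bounds.* In (A.3), substitute $y=\log\{\Lambda_0(t)/\Lambda_0(t_0)\}$ and $\tilde\omega_i=\omega_i\Lambda_0(t)$. The weight becomes $(\tilde\omega_1\tilde\omega_2/\sum_l\tilde\omega_l)\,dy$. The function $\varphi(x)=e^{x-e^x}$ is a bounded probability density, and $\xi_l$ has density at most $C/B$. Hence
$$\mathbb E\tilde\omega_l\le\mathbb E\varphi(\xi_l+\log\Lambda_0(t))\le C/\bar B.$$
By Jensen's inequality, conditionally on subjects 1 and 2, replacing the denominator by $\tilde\omega_1+\tilde\omega_2+Cn/\bar B$ gives a lower bound.

Restrict to $-c_1\bar B/2\le y\le0$ and, for $i=1,2$, to the rectangle
$$0\le\bar BU_i+y\le c_1/2,\qquad |U_i'|\le c_1.$$
The rectangle lies in $[-c_1,c_1]^2$, and $\xi_i+y$ is bounded on it. Each subject is then at risk with conditional probability at least $c$, in which case $\tilde\omega_i\asymp1$.

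The product of the two rectangles has probability at least $c\bar B^{-2}$. The integral of $\{a^\top(X_1-X_2)\}^2$ over it is at least $c\bar B^{-2}\mathcal N(a)$, because the cross term vanishes under Lebesgue measure. Integrating over $y$ gives
$$\nu\ge\frac{cn^2}{n+\bar B},\qquad \nu\|a\|_H^2\ge\frac{cn^2}{n+\bar B}\,\mathcal N(a).$$

*Upper bounds.* A variance is at most the second moment about any point. By (2.1),
$$\nu\|u\|_H^2\le\mathbb E\sum_k(u^\top X_{J_k})^2\le n\|u\|_2^2,\qquad \nu\|\beta^*\|_H^2\le\mathbb E\sum_k\{\xi_{J_k}+\log\Lambda_0(t_k)\}^2\le Cn.$$
Thus $\nu\|a\|_H^2\le Cn\,\mathcal N(a)$. Also $\nu\le n$.

Keeping only $\omega_1+\omega_2$ in the denominator of (A.3) gives
$$\mathbb E\Big[\int\frac{\omega_1\omega_2}{\sum_l\omega_l}d\Lambda_0\,\Big|\,X_1,X_2\Big]\le\frac{e^{\xi_1+\xi_2}}{(e^{\xi_1}+e^{\xi_2})^2}\le e^{-B|U_1-U_2|}.$$
The exponential density bound for $(U_1-U_2,U_1'-U_2')$ now gives $\nu\le Cn^2/\bar B$ and $\nu\|a\|_H^2\le Cn^2\mathcal N(a)/\bar B$. Since $\min(n,n^2/\bar B)\asymp n^2/(n+B)$, the two displayed claims follow.

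They imply Assumptions 2.2 and 4.1, and (B.1) gives Assumption 2.1. For $v^*=H^{-1}e_1$, we have $\|v^*\|_H=\sigma\le C$. Then (2.4) and (B.1) give $\|\langle v^*\rangle\|_{L_q}\le K$. ∎

*Proof of Corollary 5.3.* The residuals from regressing $X_i$ on $\xi_i$ are independent of all risk scores and all weights in (A.3). Hence $H=\Sigma+c_n\Sigma\beta^*\beta^{*\top}\Sigma$ for a scalar $c_n$. By the Sherman–Morrison formula, $H^{-1}e_1$ is $\Sigma^{-1}e_1$ plus a multiple of $\beta^*$, so it is $s$-sparse. Lemma 5.2 gives the four assumptions and (4.1). ∎

*Proof of Proposition 5.4.* We show that some candidate satisfies (C.5) with $T=S$. Lemma C.5 and (C.4) then give $\Psi(\hat\beta_\gamma)\le\Psi(\beta^*)+C\bar s\lambda^2$ for that candidate. The selected candidate obeys the same inequality, so it satisfies (2.6) by the proof of Proposition 2.3.

If $B\le1$, take $\gamma=-\infty$, which is the Lasso. Suppose $B>1$. We have
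$$\mathbb E(\epsilon_{12}\mid X_1,X_2)=\tanh\{(\xi_1-\xi_2)/2\}\,\mathbb P(\epsilon_{12}\ne0\mid X_1,X_2).$$
The last probability is at least $c$ when $\xi_1\ge0$. The event $\{\xi_1\ge0,\ \xi_2\le-cB\}$ has probability bounded away from zero. Hence $(\mathbb Eg)^\top\beta^*\ge cB$.

The Cauchy–Schwarz inequality gives $\|\mathbb Eg\|_2\le C$. Bernstein's inequality gives $\|g-\mathbb Eg\|_\infty\le\lambda$ with probability tending to one. Since $\sqrt s\lambda\to0$, on this event
$$cB\le g^\top\beta^*\le CB,\qquad |g^\top u|\le C\|u\|_2+\lambda\|u\|_1\quad\text{for all }u.$$

Because $\nu\to\infty$, we have $B=o(n^2)$. Some grid point therefore satisfies $0\le g^\top\beta^*-\gamma\le1/n$. Decompose $\Delta=\hat\beta_\gamma-\beta^*$ as in (2.4). The constraint gives $g^\top\Delta\ge-1/n$, so
$$\max(-\rho,0)\,B\le C(n^{-1}+\|u\|_2+\lambda\|u\|_1).$$
Also $\|u\|_1\le\sqrt s\|u\|_2+\|\Delta_{S^c}\|_1$. For large $n$ it follows that
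$$\|\beta^*\|_1-\|(\hat\beta_\gamma)_S\|_1\le\sqrt s\{\max(-\rho,0)B+\|u\|_2\}\le C\sqrt s(n^{-1}+\|\Delta\|_H)+\tfrac12\|\Delta_{S^c}\|_1.$$
Comparing the objective in (5.1) with its value at the feasible point $\beta^*$ gives (C.5). ∎

*Proof of Theorem 5.5.* Lemma 5.2 and the scaling assumption give $sK^{10}=o(\sqrt{\nu_m})$. Put $\zeta=K^2\lambda$. Then $s\zeta\to0$, and (2.5) holds in each stratum.

*Step 1: preconditioning.* By (2.4), (2.6) and the best approximation property of $b$,
$$b=(1+\rho)\beta^*+u,\qquad |\rho|+\|u\|_2\le CK\sqrt s\lambda=o(1).$$
Thus $I+bb^\top$ and $I+\beta^*\beta^{*\top}$ are comparable in the semidefinite order. By Lemma 5.2, the matrix $A=PH_mP$ has eigenvalues in $[c,C]$.

The matrix $P$ is the identity outside $\operatorname{supp}(b)$. Hence $x=P^{-1}(b-\beta^*)$ and $r_0$ are $2s$-sparse. They satisfy $\|x\|_2\le CK\sqrt s\lambda$ and $1\le\|r_0\|_2\le C$.

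*Step 2: one stratum.* Fix $l\ge1$ and a vector $r$ determined by earlier strata, and condition on those strata. Let $\mathcal Z$ consist of the $e_j$ and the unit vectors along $x$ and $r$, when these are nonzero. By (2.4) and (B.1), $\|\max_{z\in\mathcal Z}\langle Pz\rangle\|_{L_q}\le CK$. Lemma C.3 shows that, outside an event of probability $O(K^{-5/2})$,
$$\langle Pz\rangle\le CK,\qquad |z^\top\{P\nabla^2\mathcal L_l(\beta^*)P-A\}z'|\le C\zeta\qquad(z,z'\in\mathcal Z).$$
Since $G=O(K^2)$, these bounds hold in all strata with probability tending to one.

Let $z$ be a unit vector that is $2s$-sparse or parallel to $r$. In stratum $l$ we then have $\|Pz\|_n^2\le C+Cs\zeta\le C$. Also $\langle Px\rangle\le CK\|x\|_2\le C\sqrt s\zeta=o(1)$. Lemma C.2 gives, for every $\beta$ between $\beta^*$ and $b$,
$$|z^\top\{P\nabla^2\mathcal L_l(\beta)P-A\}r|\le C(\sqrt s\zeta+K\|x\|_2)\|r\|_2\le C\sqrt s\zeta\|r\|_2. \tag{B.2}$$

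*Step 3: the iteration.* Let $\|f\|_{(2s)}$ be the Euclidean norm of the $2s$ entries of $f$ of largest modulus. The vector thresholded in (5.2) is $(I-\kappa A)r_{l-1}+f$, where $\|f\|_{(2s)}\le C\sqrt s\zeta\|r_{l-1}\|_2$ by (B.2). For large $C_0$, all entries of $f$ outside these $2s$ lie below the threshold. Therefore
$$\|r_l\|_2\le\|(I-\kappa A)r_{l-1}\|_2+\|f\|_{(2s)}\le(1-c)\|r_{l-1}\|_2.$$
Moreover, $\varepsilon_l=r_l-(I-\kappa A)r_{l-1}$ satisfies $\|\varepsilon_l\|_{(2s)}\le C\sqrt s\zeta\|r_{l-1}\|_2$.

Put $y=P^{-1}\bar v=\kappa\sum_{l<M}r_l$. Telescoping gives $Ay-r_0=-r_M+\sum_{l=1}^M\varepsilon_l$, and $\|r_M\|_2\le1/n$ for large $n$. Hence
$$\|Ay-r_0\|_{(2s)}\le C\sqrt s\zeta,\qquad c\le\|y\|_2\le C. \tag{B.3}$$
The lower bound holds because $r_0$ is $2s$-sparse and has norm at least one.

*Step 4: the limit.* Apply (B.2) with $r=y$ and $z$ along $x$ in the last $G'$ strata. Together with (B.3), this gives
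$$\bar v^\top\{\nabla\bar{\mathcal L}(b)-\nabla\bar{\mathcal L}(\beta^*)\}=r_0^\top x+O(\sqrt s\zeta\|x\|_2)=b_1-\alpha^*+O(sK^9/\nu_m).$$
The remainder is $o\{(G'\nu_m)^{-1/2}\}$. Thus
$$\bar\alpha-\alpha^*=-\bar v^\top\nabla\bar{\mathcal L}(\beta^*)+o_{\mathbb P}\{(G'\nu_m)^{-1/2}\}.$$
Taking $z$ along $y$ in (B.2) shows that both $\bar\sigma^2$ and $\bar v^\top\nabla^2\bar{\mathcal L}(\beta^*)\bar v$ equal $y^\top Ay+o_{\mathbb P}(1)$, where $y^\top Ay\asymp1$.

Condition on strata $0,\dots,M$ and concatenate the score martingales of the other strata. As in Lemma A.1, their normalized fourth moments sum to $O\{K^4/(G'\nu_m)\}=o(1)$. The martingale central limit theorem gives the result. Finally, $G'\nu_m\asymp nm/(m+B)$, which gives the order of the standard error. ∎

## C Technical Lemmas

We assume $\nu\ge1$, which holds for large $n$ in every application. Define the random seminorm $\|\cdot\|_n$ by
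$$\|a\|_n^2=a^\top\nabla^2\mathcal L(\beta^*)a+n^{-10}\langle a\rangle^2.$$

**Lemma C.1.** Suppose $\langle\beta-\beta^*\rangle\le1$. Let $p$ be the probability vector proportional to $e^{X_{ki}^\top\beta}$ on any nonempty subset of the $k$th risk set. For $i,j$ in this subset, put $m_{ij}=\max\{1,|\beta^{*\top}(X_{ki}-X_{kj})|/L\}$. Then $|a^\top(X_{ki}-X_{kj})|\le\langle a\rangle m_{ij}$ for all $a$. If $m_{ij}>40$, then $p_ip_jm_{ij}^4\le Cn^{-20}$. Consequently, for $1\le r\le4$,
$$p_ip_j|a^\top(X_{ki}-X_{kj})|^r\le C\langle a\rangle^r(p_ip_j+n^{-20}). \tag{C.1}$$

*Proof.* The first bound follows from the definition of $\langle a\rangle$. If $m_{ij}>40$, then $\operatorname{osc}(\beta^*)>L$, so $L\ge\log n$. The first bound applied to $\beta-\beta^*$ gives
$$|\beta^\top(X_{ki}-X_{kj})|\ge(L-1)m_{ij}\ge Lm_{ij}/2.$$
Hence $p_ip_j\le e^{-Lm_{ij}/2}$. The function $m^4e^{-Lm/2}$ decreases for $m\ge40$, and its value at $40$ is at most $40^4n^{-20}$. ∎

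**Lemma C.2.** If $\langle\beta-\beta^*\rangle\le1$, then for all $a,a',a''$,
$$|\nabla^3\mathcal L(\beta)[a,a',a'']|\le C\langle a\rangle\|a'\|_n\|a''\|_n$$
and
$$c\|a\|_n^2-n^{-10}\langle a\rangle^2\le a^\top\nabla^2\mathcal L(\beta)a\le C\|a\|_n^2.$$

*Proof.* Differentiating (2.2) gives
$$\nabla^3\ell(\beta)[a,a',a'']=\sum_{k,i,j,l}(p_{ki}p_{kj}p_{kl})(\beta)\ a^\top(X_{ki}-X_{kl})\ a'^\top(X_{ki}-X_{kj})\ a''^\top(X_{ki}-X_{kj}).$$
By Lemma C.1, the terms with $\max(m_{ij},m_{il})>40$ contribute at most $Cn^{-16}\langle a\rangle\langle a'\rangle\langle a''\rangle$. In the other terms, bound the factor involving $a$ by $40\langle a\rangle$ and apply the Cauchy–Schwarz inequality.

With $f_a(\beta)=a^\top\nabla^2\mathcal L(\beta)a+n^{-10}\langle a\rangle^2$, this gives
$$|\nabla^3\mathcal L(\beta)[a,a',a'']|\le C\langle a\rangle\sqrt{f_{a'}(\beta)f_{a''}(\beta)}.$$
Along the segment from $\beta^*$ to $\beta$, the derivative of $f_a$ is therefore at most $Cf_a$ in modulus. Grönwall's inequality gives $f_a(\beta)\asymp\|a\|_n^2$, and both claims follow. ∎

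**Lemma C.3.** Let $\mathcal A$ be a finite deterministic set of vectors. Suppose $\Xi=\max_{a\in\mathcal A}\langle a\rangle$ satisfies $\|\Xi\|_{L_q}\le2$. Then $\mathbb P(\Xi>6)\le n^{-4}$ and $\max_{a\in\mathcal A}\|a\|_H\le C$. For $x\ge1$, with probability at least $1-C/x$,
$$\max_{a\in\mathcal A}|a^\top\nabla\mathcal L(\beta^*)|\ \vee\ \max_{a,a'\in\mathcal A}|a^\top\{\nabla^2\mathcal L(\beta^*)-H\}a'|\le x\sqrt{\log(2|\mathcal A|)/\nu}.$$

*Proof.* The bound on $\mathbb P(\Xi>6)$ is Markov's inequality. If $0\le Z\le n^4$ and $1\le r\le4$, splitting at $\Xi=6$ gives
$$\mathbb E(\Xi^rZ)\le6^r(\mathbb EZ+n^43^{-q})\le C(\mathbb EZ+1). \tag{C.2}$$
By (C.1) and (C.2),
$$\mathbb E\sum_{k,i,j}p_{ki}p_{kj}\max_{a\in\mathcal A}\{a^\top(X_{ki}-X_{kj})\}^2\le C\,\mathbb E[\Xi^2\{\Gamma(\beta^*)+1\}]\le C\nu.$$
In particular $\|a\|_H\le C$.

We use Theorem 2.1 of Bercu and Touati (2008). For a square integrable martingale $W$ started at zero, let $V(W)$ be the sum of its quadratic and predictable variations. Then
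$$\mathbb P(|W|\ge t,\ V(W)\le v)\le2e^{-t^2/(2v)}.$$
By polarization, it suffices to control $a^\top\nabla\ell(\beta^*)$ for $a\in\mathcal A$ and the centered form $a^\top\nabla^2\ell(\beta^*)a-\nu\|a\|_H^2$ for $a\in\mathcal A\pm\mathcal A$. We represent each as a martingale with $V(W)\le V$, for one random variable $V$ with $\mathbb EV\le C\nu$. Since $\mathbb P(V>x\nu)\le C/x$, a union bound then proves the claim.

*The gradient.* Use the martingale in $k$. By Jensen's inequality, its squared increments are at most
$$\zeta_k=\sum_jp_{kj}\max_{a\in\mathcal A}\{a^\top(X_{kj}-X_{kJ_k})\}^2.$$
By (2.1) and the bound above, $\sum_k\{\zeta_k+\mathbb E(\zeta_k\mid\mathcal G_k)\}$ has mean at most $C\nu$.

*The influence of one subject.* Let $d_{ki}=|\mathbf 1\{J_k=i\}-p_{ki}|$ and $D_i=\sum_kd_{ki}$. By (2.1),
$$\mathbb E(d_{ki}\mid\mathcal G_k)=2p_{ki}(1-p_{ki})\le2\,\mathbb P(J_k=i\mid\mathcal G_k).$$
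Subject $i$ fails at most once, so $\mathbb E(\sum_{l>k}d_{li}\mid\mathcal G_{k+1})\le2$. Expanding the square and using $d_{ki}\le1$ gives
$$\sum_i\mathbb ED_i^2\le5\sum_{i,k}\mathbb Ed_{ki}=10\nu.$$

*The Hessian.* Put $F=a^\top\nabla^2\ell(\beta^*)a=\sum_k\operatorname{Var}_{p_k}(f)$, where $f_j=a^\top X_{kj}$. Let $F_{-i}$ be the same statistic with subject $i$ deleted.

If $J_k\ne i$, let $p'$ be $p_k$ conditioned to exclude $i$. Then
$$\operatorname{Var}_{p_k}(f)-\operatorname{Var}_{p'}(f)=-p_{ki}\operatorname{Var}_{p'}(f)+p_{ki}(1-p_{ki})(f_i-\mathbb E_{p'}f)^2.$$
The last term is at most $\sum_jp_{ki}p_{kj}(f_i-f_j)^2$. By (C.1), the difference has modulus at most $C\Xi^2(p_{ki}+n^{-18})$.

If $J_k=i$, the $k$th term disappears. By (C.1) and $1-\sum_jp_{kj}^2\le2(1-p_{ki})$, it is at most $C\Xi^2(1-p_{ki}+n^{-18})$. Summing over $k$, we obtain
$$|F-F_{-i}|\le Z_i:=C\Xi^2(D_i+n^{-17}).$$

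Let $\mathbb E_i$ denote expectation given the first $i$ subjects. By independence, the increments of the Doob martingale of $F$ are $(\mathbb E_i-\mathbb E_{i-1})(F-F_{-i})$. Its two variations sum to at most $\sum_i(2\mathbb E_iZ_i^2+3\mathbb E_{i-1}Z_i^2)$. This bound does not depend on $a$, and its mean is at most $C\nu$ by (C.2). ∎

From now on, suppose Assumptions 2.1 and 2.2 and (2.5) hold. The unit ball of $\|\cdot\|_*$ is the absolute convex hull of $\{e_1/K,\dots,e_d/K,\beta^*/L\}$. Apply Lemma C.3 to this set, with $x\to\infty$ slowly. It gives $\|a\|_H\le C\|a\|_*$. Since $\lambda\ge n^{-1/2}$ for large $n$, it also gives, with probability tending to one and for all $a$,
$$\langle a\rangle\le6\|a\|_*,\qquad |a^\top\nabla\mathcal L(\beta^*)|\le\tfrac18\lambda\|a\|_*,\qquad \big|\|a\|_n^2-\|a\|_H^2\big|\le\lambda\|a\|_*^2. \tag{C.3}$$
If $T\supseteq S$ and $|T|\le3s$, then
$$\|a\|_*=\|a_T\|_*+K\|a_{T^c}\|_1,\qquad \|a_T\|_*\le C\sqrt{\bar s}\,\|a\|_H. \tag{C.4}$$
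The equality follows from the definition of the norm. For the inequality, use $a_T=u_T+\rho\beta^*$ with $(u,\rho)$ from (2.4).

**Lemma C.4.** On (C.3), suppose $\mu>0$ and
$$\|a\|_n^2+\mu\|a\|_*\le C(\mu\sqrt{\bar s}\|a\|_H+\bar s\mu^2).$$
Then, for large $n$, $\|a\|_n+\|a\|_H\le C'\sqrt{\bar s}\mu$ and $\|a\|_*\le C'\bar s\mu$.

*Proof.* By (C.3), $\|a\|_H\le\|a\|_n+\sqrt\lambda\|a\|_*$. Substitute this in the hypothesis. Since $\bar s\lambda\to0$, the resulting multiple of $\|a\|_*$ can be absorbed on the left. Young's inequality gives $\|a\|_n^2+\mu\|a\|_*\le C'\bar s\mu^2$. The first inequality of this proof then bounds $\|a\|_H$. ∎

**Lemma C.5.** On (C.3), suppose that for some $T\supseteq S$ with $|T|\le2s$,
$$\mathcal L(\beta^*+\Delta)-\mathcal L(\beta^*)+\tfrac12K\lambda\|\Delta_{T^c}\|_1\le C(\lambda\sqrt{\bar s}\|\Delta\|_H+\bar s\lambda^2). \tag{C.5}$$
Then $\beta^*+\Delta$ satisfies (2.6) for large $n$.

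*Proof.* Choose $t\in(0,1]$ so that $a=t\Delta$ has $\|a\|_*=\min(\|\Delta\|_*,1/6)$. By convexity, (C.5) holds for $a$. Lemma C.2 and (C.3) give
$$\mathcal L(\beta^*+a)-\mathcal L(\beta^*)\ge c\|a\|_n^2-\tfrac14\lambda\|a\|_*.$$
By (C.4), $K\|a_{T^c}\|_1\ge\|a\|_*-C\sqrt{\bar s}\|a\|_H$. Lemma C.4 therefore applies with $\mu=\lambda$. It gives $\|a\|_*\le C\bar s\lambda<1/6$, so $a=\Delta$ and both bounds follow. ∎

*Proof of Proposition 2.3.* Suppose $\Psi(\hat\beta)\le\Psi(\beta^*)+C\bar s\lambda^2$. Put $\Delta=\hat\beta-\beta^*$ and $T=S\cup\operatorname{supp}(\hat\beta^{[s]})$. Then $\|\Delta_{T^c}\|_1\le\|\hat\beta-\hat\beta^{[s]}\|_1$ and $\Psi(\beta^*)=\mathcal L(\beta^*)$. Hence (C.5) holds.

The Lasso satisfies
$$\mathcal L(\hat\beta)-\mathcal L(\beta^*)+K\lambda\|\Delta_{S^c}\|_1\le K\lambda\sqrt s\|\Delta\|_2.$$
If $B=O(1)$, then $\|\Delta\|_2\le C\|\Delta\|_H$, so (C.5) holds with $T=S$. In both cases, Lemma C.5 completes the proof. ∎

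## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 384–414.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 1848–1869.

Bertsimas, D., Copenhaver, M. S. and Mazumder, R. (2017). The trimmed Lasso: sparsity and robustness. arXiv:1708.04527.

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics.* Springer.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34, 187–220.

Fan, Y., Gao, L., Li, D. and Lv, J. (2026). HSCI: Neyman-orthogonal causal inference under high-dimensional proportional hazards. arXiv:2606.14132.

Fang, E. X., Ning, Y. and Liu, H. (2014). Testing and confidence intervals for high dimensional proportional hazards model. arXiv:1412.5158. Journal version: *J. R. Stat. Soc. B* 79 (2017), 1415–1437.

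Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the Lasso in the Cox model. *Ann. Statist.* 41, 1142–1165.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

Klivans, A. R., Long, P. M. and Tang, A. K. (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *Proc. APPROX–RANDOM.*

Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2018). High dimensional robust inference for Cox regression models. arXiv:1811.00535.

Kuchelmeister, F. and van de Geer, S. (2023). Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

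Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 3491–3501.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32, 938–949.

Xia, L., Nan, B. and Li, Y. (2023). Statistical inference for Cox proportional hazards models with a diverging number of covariates. *Scand. J. Stat.* 50. arXiv:2106.03244.

Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. *Statist. Sinica* 31, 243–267.
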